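# The price of safe estimation with application to order restricted inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that exploits an order restriction may be much worse than the unrestricted estimator when the restriction is false. Consider an $m$-dimensional normal mean, with known covariance and invariant quadratic loss, and call an estimator *safe* if its risk nowhere exceeds that of the unrestricted estimator. We ask how much risk must be added, at each point of a set $\Theta$ of plausible values, to replace an arbitrary estimator by a safe one. For every star-shaped $\Theta$ we show that the worst-case price is governed by one number: the largest saving $k$ that a safe estimator can guarantee on $\Theta$. If $k\le\sqrt m$, the price is of order $\min\{m,\sqrt m\log(e\sqrt m/k)\}$. If $k\ge \sqrt m$, it lies between two bounds of the form $C\sqrt m\exp(-ck^2/m)$. Thus safety becomes asymptotically free, for all estimators, when $k$ passes a threshold of order $\sqrt{m\log m}$. The same law holds if an excess risk of at most $m$ is tolerated. For the simple, tree and umbrella orders in a balanced layout, the threshold corresponds to an average gap between adjacent means of order $(m/\log m)^{1/4}$ standard errors. The general results are existence theorems.

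## 1 Introduction

The gains available from order restricted inference (ORI) are well documented; see Robertson et al. (1988), Silvapulle and Sen (2005) and van Eeden (2006). They depend on the assumption that the parameter lies in a given cone. Davidov (2026) addressed this dependence in testing. His safe test rejects the null only if a pre-test, the certificate of validity, finds the data compatible with the cone. He presented it as the start of an adaptive methodology and left estimation for future work.

In estimation the natural form of safety is that the risk should nowhere exceed that of the unrestricted estimator. Suppose that a statistician has a preferred estimator, and a set $\Theta$ of parameter values at which its performance matters. The estimator may be the restricted maximum likelihood estimator (MLE), a Bayes rule, or a rule that searches over many orderings. Can it be replaced by a safe estimator that is just as good at *every* point of $\Theta$?

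Questions of this kind go back to Hodges and Lehmann (1952), who minimized Bayes risk subject to a bound on the maximum risk. See also Efron and Morris (1971), Bickel (1984), Armstrong et al. (2024) and Koenker and Gu (2026). In three or more dimensions Stein's phenomenon makes exact safety compatible with real gains. Safe estimators are known that shrink towards convex sets (Bock, 1982; Kuriki and Takemura, 2000), that shrink towards several targets (George, 1986; Bhagwat et al., 2026), and that approximate the Bayes rule for a normal prior (Berger, 1982; Tan, 2015). These results concern particular targets, priors or forms of estimator.

This paper treats arbitrary measurable estimators and compares risk functions point by point. Its main result, Theorem 3.2, gives upper and lower bounds on the worst-case price of safety. They hold for each star-shaped $\Theta$ and agree up to absolute constants, which in one regime appear in an exponent. If *one* safe estimator saves a large multiple of $\sqrt{m\log m}$ throughout $\Theta$, then *every* estimator can be made safe at a vanishing price on $\Theta$. If no safe estimator saves more than a small multiple of $\sqrt{m\log m}$, then for some estimators the price diverges.

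Section 2 examines estimators based on the certificate. Section 3 defines the price of safety and states the main results. Section 4 applies them to the classical orders, and Section 5 contains a discussion. Proofs are in Appendix A.

## 2 The certificate and excess risk

Let $S_n$ be exactly normal with mean $\theta\in\mathbb R^m$ and known nonsingular covariance $\Sigma/n$. Let the loss be $n(\delta-\theta)^T\Sigma^{-1}(\delta-\theta)$. A linear change of coordinates preserves cones and star-shaped sets, and reduces the problem to
$$Y=\theta+Z,\qquad Z\sim\mathcal N_m(0,I),\qquad R(\theta,\delta)=\mathbb E_\theta|\delta(Y)-\theta|^2 .$$
Thus $\theta$ is measured in standard errors, and the unrestricted estimator $Y$ has risk $m$. We call $G_\delta(\theta)=m-R(\theta,\delta)$ the *gain* of $\delta$.

Let $\Pi$ be the projection onto a polyhedral cone $\mathcal C$. Davidov's certificate is issued when $T'=|Y-\Pi Y|^2$ is below its level $\gamma$ critical value $c'_\gamma$.

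**Example 2.1.** The obvious adaptive estimator equals $\Pi Y$ if the certificate is issued and $Y$ otherwise. Pre-test estimators are known to be deficient (Sclove et al., 1972), and this one is far from safe. Take $\mathcal C=\mathbb R^m_+$ and fix $\gamma\in(0,1)$, so that $c'_\gamma/m\to1/2$. Fix $t\in(0,1)$ and let $\theta=(-t\sqrt{c'_\gamma},m,\dots,m)$. With probability tending to one the certificate is issued and only the first coordinate is changed. The loss is then $t^2c'_\gamma+\sum_{i\ge2}Z_i^2$. Hence the maximum risk is at least $(3/2-o(1))m$.

**Example 2.2.** Let $J$ be the codimension of the smallest face of $\mathcal C$ containing $\Pi Y$. Following Bock (1982) and Kuriki and Takemura (2000), consider $Y-\lambda\,(Y-\Pi Y)$, where $\lambda$ depends on $J$ and $s=\sqrt{T'}$. Integration by parts along the rays of the normal cone of each face shows that the gain is
$$\mathbb E_\theta\{2J\lambda+2s\,\partial_s\lambda-\lambda^2s^2\}.$$
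The restricted MLE has $\lambda=1$ and gain $\mathbb E_\theta(2J-T')$. The choice $\lambda=\min\{1,2(J-2)_+/T'\}$ gives the gain $\mathbb E_\theta(2J-T';\,2J-T'\ge4)$. This estimator is therefore safe, and its risk is at most $R(\theta,\Pi)+4$.

Example 2.2 relies on the special form of a projection. We next ask what can be done without any such structure.

## 3 Safe estimators

### 3.1 Formulation

It is useful to allow a tolerance $a\in[0,m]$, as Hodges and Lehmann did.

**Definition 3.1.** An estimator $\delta$ is *$a$-safe* if $R(\theta,\delta)\le m+a$ for all $\theta\in\mathbb R^m$. It is *safe* if it is $0$-safe.

**Definition 3.2.** Let $\Theta\subseteq\mathbb R^m$ be nonempty. Its *margin* is
$$k_a(\Theta)=m+a-\inf_{\delta\ a\text{-safe}}\ \sup_{\theta\in\Theta}R(\theta,\delta).$$
The *price of safety* $b_a(\Theta)$ is the infimum of the numbers $b\ge0$ with the following property: for every estimator $\delta_0$ there is an $a$-safe estimator $\delta$ with
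$$R(\theta,\delta)\le R(\theta,\delta_0)+b\qquad\text{for all }\theta\in\Theta .$$

Taking $\delta=Y$ shows that $a\le k_a(\Theta)\le m+a$ and $b_a(\Theta)\le m$. The margin is comparatively easy to evaluate. Any $a$-safe estimator bounds it from below, and any prior on $\Theta$ bounds it from above. The price concerns all risk functions at once. In particular, for every prior on $\Theta$ it bounds the Bayes risk that is lost by imposing the Hodges–Lehmann restriction.

### 3.2 A first bound

The following result has explicit constants and involves no set $\Theta$.

**Theorem 3.1.** *Let $m\ge3$. For every estimator $\delta_0$ there is a safe estimator $\delta$ such that, for all $\theta\in\mathbb R^m$,*
$$R(\theta,\delta)\le R(\theta,\delta_0)+\frac{16m\,(m+4+|\theta|^2)}{(m-2)^2}.$$

For large $m$ the added term is about $16(1+|\theta|^2/m)$. It is bounded whenever the mean squared effect is bounded, although the risks themselves may be of order $m$. We shall see that for very large $m$ much more is true.

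### 3.3 The general case

A set is *star-shaped* if it contains the segments joining one of its points to all the others. Examples are convex sets, arbitrary unions of cones with a common vertex, and the parts of such unions within a given distance of the vertex.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$ and $0\le a\le m$, and let $\Theta\subseteq\mathbb R^m$ be nonempty and star-shaped. Write $k=k_a(\Theta)$ and $b=b_a(\Theta)$.*

*(i) If $k\le\sqrt m$, then*
$$c\min\Big\{m,\sqrt m\log\frac{e\sqrt m}{k}\Big\}\le b\le C\min\Big\{m,\sqrt m\log\frac{e\sqrt m}{k}\Big\},$$
*where the minimum equals $m$ when $k=0$.*

*(ii) If $k\ge\sqrt m$, then*
$$\sqrt m\,e^{-Ck^2/m}\le b\le C\sqrt m\,e^{-ck^2/m}.$$

It follows that, for suitable absolute constants $c',C'>0$ and all large $m$,
$$k\ge C'\sqrt{m\log m}\ \Longrightarrow\ b\le \frac1m,\qquad\qquad k\le c'\sqrt{m\log m}\ \Longrightarrow\ b\ge m^{1/4}.\tag{1}$$
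In the first case $\delta_0$ may save almost all of the risk $m$ at scattered points of $\Theta$. A safe estimator reproduces all these savings, even though the margin may be a vanishing fraction of $m$.

The scale $\sqrt m$ is that of the fluctuations of $|Z|^2$. In the upper bound, these fluctuations limit the harm that can be done by contaminating a prior, and the margin compensates for that harm. For the lower bound we thin a nearly least favourable prior at random, until its atoms are just identifiable from the data. A relative change of order $1/\sqrt m$ in the noise variance then destroys identifiability, and the Bayes rule is very sensitive to contamination.

The duality used in the proofs is classical (Hodges and Lehmann, 1952; Brown, 1971; Bickel, 1984). The lower bound adapts random coding arguments (Han and Verdú, 1993; Poltyrev, 1994). It also uses the link between information and estimation error (Guo et al., 2005), as in work on all-or-nothing transitions (Niles-Weed and Zadik, 2020).

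## 4 Illustrative examples

Below, $\asymp$ means equality up to absolute constant factors.

### 4.1 Positivity and the classical orders

Consider $\mathcal C=\{\theta:A\theta\ge0\}$ in the standardized model. Assume that either $A=I$, or the rows of $A$ are the contrasts $\theta_j-\theta_i$ along the edges of an oriented tree on $\{1,\dots,m\}$. The second case includes the simple, tree and umbrella orders in a balanced one-way layout.

**Theorem 4.1.** *Let $A$ be as above, $m\ge10$ and $g\ge0$. If*
$$\{\theta\in\mathcal C:\|A\theta\|_1\le mg\}\subseteq\Theta\subseteq\{\theta\in\mathbb R^m:\|A\theta\|_1\le mg\},$$
*then $k_0(\Theta)\asymp m/(1+g)^2$.*

Here $g$ is essentially the average gap between adjacent means, in standard errors. The two bounding sets are convex, and the larger one allows the order to be violated. For star-shaped $\Theta$ and large $m$, Theorems 3.2 and 4.1 give Table 1.

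**Table 1.** The price of exact safety for the classical orders.

| Average gap | Price $b_0(\Theta)$ |
|---|---|
| $g\le1$ | at most $e^{-cm}$ |
| $g\le c(m/\log m)^{1/4}$ | at most $1/m$ |
| $g\ge C(m/\log m)^{1/4}$ | at least $m^{1/4}$ |
| $g\ge m^{1/4}$ | $\asymp\min\{m,\sqrt m\log(eg/m^{1/4})\}$ |

### 4.2 General cones

For any polyhedral cone and any known $\Sigma$, Example 2.2 gives
$$k_0(\Theta)\ge m-\sup_{\theta\in\Theta}R(\theta,\Pi)-4.$$
Suppose that the restricted MLE saves at least $C'\sqrt{m\log m}+4$ throughout a star-shaped set. By (1), for large $m$ every estimator can then be made safe at a price of at most $1/m$ on that set.

Now let $\Theta$ be an entire cone with nonempty interior, or $\mathbb R^m$ itself. Such a set contains arbitrarily large cubes, so the first part of the proof of Theorem 4.1 gives $k_a(\Theta)=a$. Theorem 3.2 then describes the trade-off between tolerance and price. Exact safety has a price of order $m$. Yet for large $m$, every estimator can be matched to within $1/m$, at all points of $\mathbb R^m$, by one whose maximum risk is at most $m+C'\sqrt{m\log m}$. The order of this tolerance cannot be reduced.

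## 5 Summary and discussion

On a star-shaped set, the cost of making every estimator safe is governed by the performance of the best single safe estimator. For ORI with many groups and moderate gaps, protection against a false ordering need not cost any appreciable accuracy, whichever estimator one prefers. Example 2.1 shows that a pre-test does not supply this protection.

The results have limits. Theorems 3.1 and 3.2 are proved by duality and give no efficient algorithm. The constants in Theorem 3.2 are too large for numerical use, and the exact constant in the threshold (1) is not determined. The lower bounds concern the least favourable $\delta_0$, and particular estimators may be much cheaper to protect. Unknown covariance and non-normal errors are not treated.

## Appendix A: Proofs

### A.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Unless stated otherwise, $\pi,\nu,\mu$ are nonnegative measures with finite support, and $|\mu|$ is the total mass. Let $\varphi_v$ be the $\mathcal N_m(0,vI)$ density, and put
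$$P_v\mu=\mu*\varphi_v,\qquad I(u)=\int\frac{|\nabla u|^2}{u},\qquad I_v(\mu)=I(P_v\mu).$$
We use the following known facts.

**(F1)** (Brown, 1971.) Let $\theta$ have any law $\mu$, and let $X=\theta+\sqrt vZ$. Then $\mathbb E(Z/\sqrt v\mid X)=-\nabla\log P_v\mu(X)$. Hence
$$\min_f\mathbb E|f(X)-Z/\sqrt v|^2=m/v-I_v(\mu).$$
In particular, $\max_\delta\int G_\delta\,d\mu=I_1(\mu)$ for every finite measure $\mu$.

**(F2)** Convolution with $\varphi_v$ does not increase $I$. Also, by de Bruijn's identity, $\frac{d}{dv}\int P_v\mu\log P_v\mu=-I_v(\mu)/2$.

**(F3)** (Ambrosio et al., 2008, Theorems 4.3.2 and 11.2.1, applied to the entropy.) For probability densities $u,u'$ with finite second moments,
$$I(P_2u')\le I(u)+\mathcal W_2^2(u,u'),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

**(F4)** (Pisier, 1986.) For Lipschitz $f$ and real $\lambda$,
$$\mathbb Ee^{\lambda\{f(Z)-\mathbb Ef(Z)\}}\le\mathbb Ee^{\frac54\lambda^2|\nabla f(Z)|^2}.$$
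If $f$ is $1$-Lipschitz, each tail of $f(Z)-\mathbb Ef(Z)$ beyond $t$ has probability at most $e^{-t^2/2}$.

By (F1), (F2) and a change of scale, for every estimator $\delta$, every $\sigma>0$ and every $h$ in the Sobolev space $H^1(\mathbb R^m)$,
$$\int\sigma^{-2}G_\delta(y/\sigma)\,h(y)^2\,dy\le4\int|\nabla h|^2.\tag{2}$$
Finally, put
$$\Gamma(\pi,\nu)=I_1(\pi)-I_1(\pi+\nu)-a|\nu|.$$

**Lemma A.1.**

*(a) Let $G:\mathbb R^m\to[-\infty,\infty)$. Some estimator has $G_\delta\ge G$ everywhere if and only if $\int G\,d\mu\le I_1(\mu)$ for all $\mu$.*

*(b) We have $k=\inf\{I_1(\mu)+a|\mu|:\mu(\Theta)=1\}$, and some $a$-safe $\delta$ has $G_\delta+a\ge k$ on $\Theta$.*

*(c) Let $\beta:\Theta\to[0,\infty)$. Every $\delta_0$ admits an $a$-safe $\delta$ with $G_\delta\ge G_{\delta_0}-\beta$ on $\Theta$ if and only if $\Gamma(\pi,\nu)\le\int\beta\,d\pi$ for all $\pi$ on $\Theta$ and all $\nu$. In particular,*
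$$b=\sup\{\Gamma(\pi,\nu):\pi\text{ is a probability measure on }\Theta\}.\tag{3}$$

*Proof.* (a) Necessity is (F1). For sufficiency we may fix $\theta_0$ with $G(\theta_0)$ finite. Let $E\ni\theta_0$ be a finite set on which $G$ is finite, and let $\eta>0$. Let $\mathcal D(E,\eta)$ be the set of estimators with $G_\delta\ge G-\eta$ on $E$.

The vectors in $\mathbb R^E$ that lie below some gain function form a convex set which is closed under decreasing a coordinate. If $\mathcal D(E,\eta)$ were empty, separation would give a probability measure $\mu$ on $E$ with $I_1(\mu)\le\int G\,d\mu-\eta$. So it is nonempty.

As a subset of $L^2(\mathbb P_{\theta_0})$, the set $\mathcal D(E,\eta)$ is convex and bounded, and it is closed by Fatou's lemma. It is therefore weakly compact. These sets have the finite intersection property, and any element of their intersection will do.

(b) Apply (a) to $G=\kappa\mathbb I_\Theta-a$ for $\kappa\ge0$.

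(c) For necessity, let $\delta_0$ be the Bayes rule for $\pi$. Then
$$I_1(\pi+\nu)\ge\int G_\delta\,d(\pi+\nu)\ge I_1(\pi)-\int\beta\,d\pi-a|\nu|.$$
For sufficiency, let $G=\max\{G_{\delta_0}-\beta,-a\}$ on $\Theta$ and $G=-a$ elsewhere. Given $\mu$, let $\pi$ be its restriction to $\{G>-a\}$ and let $\nu=\mu-\pi$. Then
$$\int G\,d\mu\le I_1(\pi)-\int\beta\,d\pi-a|\nu|\le I_1(\mu),$$
and (a) applies. ∎

Call a function $W\ge0$ a *weight* if
$$\int Wh^2\le\mathcal E(h):=4\int|\nabla h|^2+a\int h^2\qquad\text{for all }h\in H^1.$$
Convex combinations of weights are weights.

Let $\pi$ be a probability measure and $p=P_1\pi$. Let $\theta\sim\pi$ and $Y=\theta+Z$; inside expectations, functions are evaluated at $Y$. Put
$$F=-\nabla\log p=\mathbb E(Z\mid Y),\qquad\zeta=\frac{\Delta p}{p}=\mathbb E(|Z|^2-m\mid Y),\qquad V=|F|^2+a.$$
Jensen's inequality and the chi-square moment generating function give, for every $\pi$,
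$$\mathbb E\zeta^4\le Cm^2,\qquad\mathbb P(\zeta>t)\le e^{-t^2/(8m)}\quad(0\le t\le m).\tag{4}$$

**Lemma A.2.** *For every strictly positive weight $W$ and every $\nu$,*
$$\Gamma(\pi,\nu)\le8\,\mathbb E(\zeta^2/W),\tag{5}$$
$$\Gamma(\pi,\nu)\le4\,\mathbb E\big\{\zeta\log(1+16\zeta/W);\ 16\zeta>\min(V,W)\big\}.\tag{6}$$

*Proof.* Let $q=P_1\nu$, $u=p+q$, $F_u=-\nabla\log u$ and $\ell=\log(u/p)\ge0$. The gradient $\nabla\ell=F-F_u$ is bounded. Expand
$$I(u)=\int q|F_u|^2+\int p|F-\nabla\ell|^2$$
and integrate the cross term by parts. This gives
$$\Gamma(\pi,\nu)=2\,\mathbb E(\zeta\ell)-D,\qquad D=\int\big\{q|F_u|^2+p|F-F_u|^2+aq\big\}.$$
Minimizing the integrand over $F_u$ shows that $D\ge\mathbb E\{(1-e^{-\ell})V\}$.

Next let $h=\sqrt u-\sqrt p=x\sqrt p$, where $x=e^{\ell/2}-1\ge\ell/2$. We have $h^2\le q$ and $-2\nabla h=hF_u+\sqrt p\,(F_u-F)$. Hence
$$2D\ge\mathcal E(h)\ge\mathbb E(Wx^2).$$
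Since $4\zeta_+x-Wx^2/2\le8\zeta^2/W$, we obtain (5).

Averaging the two bounds on $D$ gives
$$\Gamma(\pi,\nu)\le\mathbb E\{2\zeta\ell-\tfrac12(1-e^{-\ell})V-\tfrac14Wx^2\}.$$
Now $\frac12(1-e^{-\ell})+\frac14x^2\ge\ell/8$, by the first term if $\ell\le2$ and by the second if $\ell\ge2$. So the integrand can be positive only if $16\zeta>\min(V,W)$. Positivity also forces $x<16\zeta/W$, that is, $\ell<2\log(1+16\zeta/W)$. This proves (6). ∎

### A.2 Proof of Theorem 3.1

Take $a=0$. By Hardy's inequality, $W(y)=(m-2)^2/|y|^2$ is a weight. By (5) and Jensen's inequality,
$$\Gamma(\pi,\nu)\le\frac{8}{(m-2)^2}\,\mathbb E\{|Y|^2(|Z|^2-m)^2\}=\int\frac{16m(m+4+|\theta|^2)}{(m-2)^2}\,d\pi .$$
Here we used that the second and third central moments of $|Z|^2$ are $2m$ and $8m$. By homogeneity the bound holds for $\pi$ of any mass. Apply Lemma A.1(c) with $\Theta=\mathbb R^m$. ∎

### A.3 Proof of Theorem 3.2: reductions

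By translation, assume that $\Theta$ is star-shaped about $0$. We first use an argument of Brown and Low (1996). If $\delta$ is $a$-safe and $|\theta|=3\sqrt m$, the Cauchy–Schwarz inequality gives
$$\sqrt m\le|\theta|-\sqrt{2m}\le\mathbb E_\theta|\delta|\le R(0,\delta)^{1/2}e^{9m/2}.$$
Taking $\delta_0\equiv0$, we obtain
$$me^{-9m}\le b\le m.\tag{7}$$
As $k\le2m$, this proves the theorem, with suitable constants, for $m$ below any fixed bound. From now on $m$ is larger than a suitable absolute constant.

### A.4 Proof of Theorem 3.2: upper bounds

By (7) we may assume that $k>0$. Let $\delta$ be the estimator of Lemma A.1(b), and let $d(y)$ be the distance from $y$ to $\Theta$.

**Lemma A.3.** *For some absolute $c>0$, the function $W_0=ck^3m^{-2}(1+d)^{-3}$ is a weight.*

*Proof.* We first show that $G_\delta$ is $18m$-Lipschitz. Fix $\theta$ and a unit vector $e$, and put $M(t)=\mathbb E_{\theta+te}|\delta-\theta|^2$. The function $\exp(t^2/2)M(t)$ is a Laplace transform, and so is convex. At $t=1$ it is at most $\exp(1/2)(\sqrt{2m}+1)^2\le10m$. Hence for $0\le t\le1$ we have $M(t)\le R(\theta,\delta)+10mt\le12m$, and
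$$R(\theta+te,\delta)\le(\sqrt{M(t)}+t)^2\le R(\theta,\delta)+18mt.$$
This proves the claim. It follows that $G_\delta+a\ge k/2$ on $\{d\le k/(36m)\}$.

For $j\ge1$ let $\sigma_j=2^j\cdot36m/k\ge1$. By (2), the nonnegative function $\sigma_j^{-2}\{G_\delta(y/\sigma_j)+a\}$ is a weight. Since $\Theta$ is star-shaped, $d(y/\sigma_j)\le d(y)/\sigma_j$. This weight is therefore at least $k/(2\sigma_j^2)$ on $\{d\le2^j\}$. Sum these weights with coefficients $2^{-j}$. ∎

The next lemma shows that a Bayes rule almost always makes a large correction when the data fall where some estimator has a large gain.

**Lemma A.4.** *For every estimator $\delta_1$ and every probability measure $\pi$,*
$$\mathbb E\exp\{G_{\delta_1}(Y)/8-|F(Y)|^2/4\}\le1.$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and put $U=\{Y+Z'-\delta_1(Y+Z')\}/4$. The vector $Z'-Z$ is $\mathcal N_m(0,2I)$ and independent of $(\theta,Z+Z')$, hence of $U$. So
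$$\mathbb E\exp\{\langle Z'-Z,U\rangle-|U|^2\}=1.$$
Let $\mathbb E'$ denote expectation given $Y$. On the event that $G_{\delta_1}(Y)$ is finite,
$$G_{\delta_1}(Y)=m-\mathbb E'|Z'-4U|^2=8\,\mathbb E'\langle Z',U\rangle-16\,\mathbb E'|U|^2.$$
Given $Y$, the vectors $Z$ and $U$ are independent. The conditional mean of the exponent is therefore
$$\mathbb E'\langle Z',U\rangle-\langle F,\mathbb E'U\rangle-\mathbb E'|U|^2\ \ge\ G_{\delta_1}(Y)/8-|F|^2/4 .$$
Apply Jensen's inequality given $Y$. ∎

**Lemma A.5.** *If $k\ge m^{1/4}$, there is a weight $W\ge W_0/2$ such that, for every probability measure $\pi$ on $\Theta$,*
$$\mathbb P\{\min(V,W)<k/1536\}\le2e^{-ck}.$$

*Proof.* If $a\ge k/2$, take $W=(a+W_0)/2$. So assume that $a<k/2$, in which case $G_\delta\ge k/2$ on $\Theta$.

*Step 1: a set near which the data fall.* Put $f(x)=\{x-2\delta(x/2)\}/4$ and
$$\psi(y)=m/3-\mathbb E|f(y+\sqrt3Z')-Z'/\sqrt3|^2 .$$
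Fix $\theta\in\Theta$ and let $X=\theta+Z+\sqrt3Z'$. Then $\mathbb E(Z'/\sqrt3\mid X)=(X-\theta)/4$. By orthogonality,
$$\mathbb E_\theta\psi(Y)=m/4-\mathbb E|f(X)-(X-\theta)/4|^2=G_\delta(\theta/2)/4\ge k/8,$$
because $\theta/2\in\Theta$. Let $S=\{\psi\ge k/16\}\cap\{d\le3\sqrt m\}$. Since $\psi\le m/3$ and $d(Y)\le|Z|$,
$$\mathbb P_\theta(Y\in S)\ge3k/(16m)-e^{-2m}\ge1/m.$$
Let $s(y)$ be the distance from $y$ to $S$, and let $r=\sqrt k/12$. By (F4), $\mathbb E_\theta s(Y)\le\sqrt{2\log m}\le r/2$. By (F4) again,
$$\mathbb P_\theta\{s(Y)>r\}\le e^{-r^2/8}\qquad(\theta\in\Theta).\tag{8}$$

*Step 2: a lower bound on $V$.* Let $\Omega=\{s<2r\}$, and let $\mu$ be a probability measure on $\Omega$. Move each atom into $S$ by a distance less than $2r$, obtaining $\mu'$. By (F1), $I_3(\mu')\ge\int\psi\,d\mu'\ge k/16$. Applying (F3) to $P_1\mu$ and $P_1\mu'$ gives
$$I_1(\mu)\ge k/16-4r^2\ge k/32.$$
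By Lemma A.1(a), some estimator $\delta_1$ has $G_{\delta_1}\ge k/32$ on $\Omega$. Lemma A.4 and Markov's inequality now give
$$\mathbb P\{Y\in\Omega,\ |F|^2\le k/128\}\le e^{-k/512}.\tag{9}$$

*Step 3: the weight.* Let $\chi=(e^{-(s-r)_+}-e^{-r})_+$. Then $0\le\chi\le1$, $\chi=0$ off $\Omega$, and $\chi\ge1/2$ on $\{s\le r\}$. Also $|\nabla\chi|\le(\chi+e^{-r})\mathbb I_\Omega$ almost everywhere. Apply (2) to $\delta_1$ and $\chi h$, with $\sigma=1$:
$$\frac k{32}\int\chi^2h^2\le8\int|\nabla h|^2+16\int\chi^2h^2+16e^{-2r}\int_\Omega h^2 .$$
On $\Omega$ we have $d\le4\sqrt m$, so $W_0\ge cm^{-4}\ge16e^{-2r}$ there. The last term is thus at most $\mathcal E(h)$. The middle term can be absorbed on the left, and we find that $(k/64)\int\chi^2h^2\le3\mathcal E(h)$.

Hence $W=(W_0+k\chi^2/192)/2$ is a weight. It is at least $k/1536$ on $\{s\le r\}$. Combine this with (8) and (9). ∎

We now bound (3) by means of (6). Since $d(Y)\le|Z|$, inequality (4) implies that
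$$\big\|\log(1+32\zeta_+/W_0)\big\|_{L^4}\le C\{\log m+\log_+(1/k)\}.\tag{10}$$
If $k\le m^{1/4}$, the right side is at most $C\log(\sqrt m/k)$. Then (6) with $W=W_0$ and the Cauchy–Schwarz inequality give $b\le C\sqrt m\log(\sqrt m/k)$.

If $k\ge m^{1/4}$, use the weight of Lemma A.5. By (4), (10) and Hölder's inequality, the exceptional event contributes at most $C\sqrt m(\log m)e^{-ck}$ to (6). After decreasing $c$ we obtain
$$\Gamma(\pi,\nu)\le4\,\mathbb E\{\zeta\log(1+C\zeta/k);\ \zeta>ck\}+C\sqrt m\,e^{-ck}.$$
For $k\le\sqrt m$, we have $\log(1+C\zeta_+/k)\le\log(\sqrt m/k)+C\zeta_+/\sqrt m$. The right side is then at most $C\sqrt m\log(e\sqrt m/k)$. Together with $b\le m$, this gives the upper bound in (i).

For $k\ge\sqrt m$, by (4) the first term is at most
$$\frac Ck\{\mathbb E\zeta^4\ \mathbb P(\zeta>ck)\}^{1/2}\le C\sqrt m\,e^{-ck^2/m}.$$
The second term satisfies the same bound, because $k\ge k^2/(2m)$. This gives the upper bound in (ii). ∎

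### A.5 Proof of Theorem 3.2: lower bounds

Fix $\varepsilon>0$. Given $\pi$ and $\nu$, write $p=P_1\pi$, $q=P_1\nu$, $p'=P_{1+\varepsilon}\pi$ and $q'=P_{1+\varepsilon}\nu$. Put $K(0,\nu)=0$, and otherwise
$$K(\pi,\nu)=\iint p(y)\varphi_\varepsilon(y'-y)\Big[\log\frac{1+q'(y')/p'(y')}{1+q(y)/p(y)}-1\Big]_+dy\,dy'.$$

**Lemma A.6.** *For every $\pi$ on $\Theta$ and every $\nu$,*
$$\max\{K(\pi,\nu),K(\nu,\pi)\}\le\frac\varepsilon2\big\{b|\pi|+I_1(\nu)+a|\nu|\big\}.$$

*Proof.* We may assume that both measures are nonzero. For $v\ge1$ the map $\theta\mapsto\theta/\sqrt v$ sends $\Theta$ into itself. Applying (3) to the image measures gives
$$I_v(\pi)-I_v(\pi+\nu)\le(b|\pi|+a|\nu|)/v.$$
Let $\mathrm{Ent}_v(\mu)=\int P_v\mu\log P_v\mu$ and $\Lambda(v)=\mathrm{Ent}_v(\pi+\nu)-\mathrm{Ent}_v(\pi)-\mathrm{Ent}_v(\nu)$. By (F2), $\Lambda(1+\varepsilon)-\Lambda(1)$ is at most the right side of the lemma.

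Next let $w=p/(p+q)$ and $w'=p'/(p'+q')$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Then
$$\Lambda(1+\varepsilon)-\Lambda(1)=\iint(p+q)(y)\,\varphi_\varepsilon(y'-y)\,\mathrm{kl}\{w(y),w'(y')\}\,dy\,dy'.$$
Since $(1-w)\log\{(1-w)/(1-w')\}\ge w'-w\ge-w$, we have $\mathrm{kl}(w,w')\ge w[\log(w/w')-1]_+$. So the integral is at least $K(\pi,\nu)$. By symmetry it is also at least $K(\nu,\pi)$. ∎

Now let $\bar\pi$ be a probability measure on $\Theta$, and put $\bar p=P_1\bar\pi$ and $\bar p'=P_{1+\varepsilon}\bar\pi$. In the rest of this subsection,
$$\theta\sim\bar\pi,\qquad Y=\theta+Z,\qquad Y'=Y+\sqrt\varepsilon Z'.$$
For a positive function $\omega$ on the support of $\bar\pi$, define
$$\xi(\theta)=\log\frac{\omega(\theta)\varphi_1(Y-\theta)}{\bar p(Y)},\qquad\xi'(\theta)=\log\frac{\omega(\theta)\varphi_{1+\varepsilon}(Y'-\theta)}{\bar p'(Y')}.$$

**Lemma A.7.** *Suppose that $I_1(\bar\pi)\le10^{-5}m$ and $10^4\le z\le\sqrt m/120$. Let $\varepsilon=120z/\sqrt m$. Then $\omega$ can be chosen so that*
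$$\mathbb P\{\xi(\theta)\le z\sqrt m\}\le e^{-z^2},\qquad\mathbb P\{\xi'(\theta)>0\}\le10^{-3}.$$

*Proof.* Write $\xi=\xi(\theta)$ and $\xi'=\xi'(\theta)$. Choose $\omega$ so that $\mathbb E(\xi\mid\theta)=12z\sqrt m$.

The gradient of $\xi$ with respect to $Z$ is $\mathbb E(Z\mid Y)-Z$. Apply (F4) given $\theta$, average over $\theta$, and use the Cauchy–Schwarz and Jensen inequalities. For $|\lambda|\le1/5$ this gives
$$\mathbb Ee^{\lambda(\xi-12z\sqrt m)}\le\mathbb Ee^{5\lambda^2|Z|^2}\le e^{10\lambda^2m}.$$
Taking $\lambda=\pm z/\sqrt m$, we see that $\{\xi\le z\sqrt m\}$ and $\{\xi\ge23z\sqrt m\}$ each have probability at most $e^{-z^2}$.

Next write $\xi-\xi'=\frac m2\log(1+\varepsilon)+B_1-B_2$, where
$$B_1=\frac{|Y'-\theta|^2}{2(1+\varepsilon)}-\frac{|Z|^2}2,\qquad B_2=\log\frac{\bar p(Y)}{\bar p'(Y')}.$$
As $\varepsilon\le1$, we have $\frac m2\log(1+\varepsilon)\ge30z\sqrt m$. The variable $B_1$ has mean zero and variance at most $2m$. By (F2), $\mathbb EB_2\le\varepsilon I_1(\bar\pi)/2$. Direct integration gives $\mathbb Ee^{-B_2}=1$, and so $\mathbb E(B_2)_+\le6\cdot10^{-4}z\sqrt m+1$.

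If $\xi'>0$, then $\xi\ge23z\sqrt m$, or $B_1\le-z\sqrt m$, or $B_2\ge z\sqrt m$. These events have total probability at most
$$e^{-z^2}+2/z^2+6\cdot10^{-4}+1/z\le10^{-3}.\qquad∎$$

**The random prior.** Let $\theta_i$ be the atoms of $\bar\pi$. Let $N_i$ be independent Poisson variables with means $\bar\pi(\theta_i)/\omega(\theta_i)$, independent of $(\theta,Y,Y')$. Let $\pi$ put mass $\omega(\theta_i)N_i$ at $\theta_i$. Then $\mathbb E\pi=\bar\pi$, and
$$\frac{p(Y)}{\bar p(Y)}=\sum_iN_ie^{\xi(\theta_i)},\qquad(\mathbb EN_i)\,e^{\xi(\theta_i)}=\mathbb P(\theta=\theta_i\mid Y).\tag{11}$$
The same identities hold with $p',\bar p',\xi',Y'$ in place of $p,\bar p,\xi,Y$.

We distinguish three cases. The absolute constants $c_1\le1$ and $c_2$ are chosen along the way.

**Case 1: $k\le c_1\sqrt m$.** Let $L=\min\{\sqrt m,\frac12\log(\sqrt m/k)\}$. By Lemma A.1(b), there is a measure $\bar\mu$ with
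$$\bar\mu(\Theta)=1,\qquad I_1(\bar\mu)+a|\bar\mu|\le\sqrt m\,e^{-L}.$$
Let $\bar\pi$ be its restriction to $\Theta$. By (3), $I_1(\bar\pi)\le b+\sqrt m$. If this bound exceeds $10^{-5}m$, then $b\ge cm$ and we are done. Otherwise apply Lemma A.7 with $z=10^4$, and take $\nu=e^L\bar\mu$. Lemma A.6 gives
$$\mathbb EK(\pi,\nu)\le C(b/\sqrt m+1).$$

The Poisson identity $\mathbb E\{Nf(N)\}=\mathbb EN\cdot\mathbb Ef(N+1)$ shows that
$$\mathbb EK(\pi,\nu)=\mathbb E\Big[\log\frac{1+t'}{1+t}-1\Big]_+,$$
where
$$t=\frac{q(Y)}{p(Y)+e^{\xi(\theta)}\bar p(Y)},\qquad t'=\frac{q'(Y')}{p'(Y')+e^{\xi'(\theta)}\bar p'(Y')}.$$
Let $Q=q(Y)/\bar p(Y)$ and $Q'=q'(Y')/\bar p'(Y')$. Then $Q'\ge e^L$ and $\mathbb E(Q\mid Y')=Q'$. By Markov's inequality and Lemma A.7, with probability at least $1/2$ we have
$$Q\le10Q',\qquad p'(Y')\le10\bar p'(Y'),\qquad\xi(\theta)\ge L,\qquad\xi'(\theta)\le0.$$
On this event $t'\ge Q'/11$ and $1+t\le11Q'e^{-L}$. Since $\log121<5$, it follows that
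$$(L-6)/2\le C(b/\sqrt m+1).$$
If $c_1$ is small enough, $L$ exceeds any prescribed absolute constant. Hence $b\ge c\sqrt m\,L$, which is the lower bound in (i).

**Case 2: $c_1\sqrt m\le k\le c_2m$.** We may assume that $b\le\sqrt m$, since otherwise both lower bounds hold. Choose $\bar\mu$ with $\bar\mu(\Theta)=1$ and $I_1(\bar\mu)+a|\bar\mu|\le2k$. Let $\bar\pi$ be its restriction to $\Theta$. By (3),
$$I_1(\bar\pi)+a\le2k+b\le C_1k,\qquad C_1=2+1/c_1.$$
Let $C_2=\max\{480(C_1+1),10^4/c_1\}$ and $z=C_2k/\sqrt m$. Lemma A.7 applies if $c_2$ is small enough. Put $\alpha=e^{-z^2}$ and $\nu=\alpha\bar\pi$. Then
$$\mathbb EK(\nu,\pi)=\alpha\,\mathbb E\Big[\log\frac{1+t'}{1+t}-1\Big]_+,\qquad t=\frac{p(Y)}{\alpha\bar p(Y)},\qquad t'=\frac{p'(Y')}{\alpha\bar p'(Y')}.$$

Consider the sum in (11). The terms with $\xi(\theta_i)>z\sqrt m$ all vanish, except with probability at most $e^{-z\sqrt m}$. The remaining terms have total mean $\mathbb P\{\xi(\theta)\le z\sqrt m\}\le\alpha$. Hence $\mathbb P(t>100)\le0.02$.

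In the corresponding sum for $Y'$, let $U$ be the total of the terms with $\xi'(\theta_i)\le0$. Given $Y'$, its mean is $\mathbb P\{\xi'(\theta)\le0\mid Y'\}$, and its variance is at most its mean. So $\mathbb EU\ge0.999$ and $\mathbb EU^2\le2$. The Paley–Zygmund inequality gives $\mathbb P(U\ge1/4)\ge0.28$.

Thus with probability at least $1/4$ we have both $t\le100$ and $t'\ge1/(4\alpha)$. Therefore $\mathbb EK(\nu,\pi)\ge\alpha z^2/8$. By Lemma A.6,
$$\frac{\alpha z^2}{8}\le\frac{60z}{\sqrt m}(b+\alpha C_1k).$$
It follows that
$$b\ge\alpha k\,(C_2/480-C_1)\ge k\,e^{-C_2^2k^2/m}.$$
For $k\ge\sqrt m$ this is the lower bound in (ii). For $c_1\sqrt m\le k\le\sqrt m$ it gives $b\ge c\sqrt m$, which is the lower bound in (i).

**Case 3: $k\ge c_2m$.** The lower bound in (ii) follows from (7). This completes the proof of Theorem 3.2. ∎

### A.6 Proof of Theorem 4.1

*Upper bound.* Always $k_0(\Theta)\le m$, so assume that $g>0$. The rows of $A$ are linearly independent, so there is a point $\theta^\circ$ at which all entries of $A\theta^\circ$ equal $g/2$. The cube with centre $\theta^\circ$ and half-width $g/4$ lies in $\Theta$. Apply (2) with $\sigma=1$, taking $h$ to be a product of rescaled copies of one smooth bump function, supported in this cube. This gives $\inf_\Theta G_\delta\le Cm/g^2$ for every $\delta$.

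*Lower bound.* Let $N=\lfloor m/2\rfloor$. In the tree case, choose $N$ disjoint pairs of vertices so as to minimize the total length of the paths that join them. These paths share no edge, since otherwise exchanging partners would reduce the total length. The normalized differences $(Y_i-Y_j)/\sqrt2$ over the pairs form a vector $X\sim\mathcal N_N(\eta,I)$, and $\|\eta\|_1\le mg$ on $\Theta$. If $A=I$, let $X$ consist of any $N$ coordinates of $Y$.

Let $l=\lceil N/2\rceil\ge3$, and let $|X|_{(l)}$ be the $l$th smallest of the $|X_i|$. Put $U_i=\operatorname{sign}(X_i)\min\{|X_i|,|X|_{(l)}\}$. Stein (1981, Section 6) showed that $X-(l-2)U/|U|^2$ has risk $N-(l-2)^2\,\mathbb E|U|^{-2}$ for every $\eta$. Use this estimator for $\eta$, and leave the orthogonal part of $Y$ unchanged. The result is safe.

Since $|X|_{(l)}\le2\|X\|_1/N$, we have $|U|^2\le4\|X\|_1^2/N$. By Jensen's inequality the gain on $\Theta$ is at least
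$$\frac{(l-2)^2N}{4(mg+N)^2}\ge\frac{cm}{(1+g)^2}.\qquad∎$$
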